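\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dvol}{\,\mathrm{dvol}}
\newcommand{\sn}{\mathrm{sn}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{Monotone Brackets for Mixtures of Geodesic Factor Analyzers\\ on Riemannian Homogeneous Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the bracketing entropy bound and the maximum likelihood rate obtained by Chen, Tan, Huang, Zhu, and Sun for mixtures of geodesic factor analyzers (MGFA). We form brackets by shifting the argument of the radial kernel, and we control their widths using compactness and homogeneity. For Riemannian Gaussian noise, the proof needs no Jacobi fields, curvature bounds, volume comparison, or empirical process theory. It also improves the factor $\log n$ in the Hellinger rate to $\sqrt{\log n}$. One application of the Bishop--Gromov inequality extends the argument to every monotone radial noise model with a finite normalizing constant, without the Lipschitz and tail conditions assumed previously.
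\end{abstract}

\noindent\textbf{Keywords:} bracketing entropy; geodesic factor analysis; maximum likelihood; mixture models; Riemannian homogeneous spaces

\tableofcontents

\section{Introduction}

Directions, shapes, and covariance matrices take values in curved spaces, and samples of such objects often come from several subpopulations. Mixtures of radial distributions, such as von Mises--Fisher mixtures \citep{banerjee}, describe each subpopulation by a center and an isotropic spread. To allow anisotropic spread, \citet{mgfa} introduced \emph{mixtures of geodesic factor analyzers} (MGFA) on Riemannian homogeneous spaces. For $K$ components with $q$ latent factors on a space of dimension $m$, their main theorem bounds the bracketing entropy by a constant multiple of $Km\max\{q,1\}\log(1/\epsilon)$. They deduce that the maximum likelihood estimator (MLE) has Hellinger error of order at most $(Km\max\{q,1\}/n)^{1/2}\log n$.

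Their proof, the only one we know of, builds on the analyses of normal mixtures by \citet{ghosal} and of a single radial distribution by \citet{chen}. It compares loading matrices by parallel transport, bounds geodesic deviation by the Jacobi equation, and derives Lipschitz estimates for the density in the supremum norm. It then passes to $L^1$ by constructing an envelope and truncating at a radius of order $\log(1/\epsilon)$, with separate arguments for compact and noncompact spaces. Volume comparison is used for the parameter net, the normalizing constant, and the tails. The rate finally follows from the entropy integral theorem of \citet{wong}.

We make three contributions. First, we construct the brackets directly. If the center of a nonincreasing radial kernel $\rho$ moves from $y$ to $y'$, where $d_g(y,y')\le r$, then
\[
\rho\big(d_g(x,y)+r\big)\le\rho\big(d_g(x,y')\big)\le\rho\big(d_g(x,y)-r\big)\qquad\text{for all }x.
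\]
These inequalities survive averaging over the latent factor, and both outer functions are already integrable. There is therefore no uniform approximation, envelope, truncation, or case distinction. The geometry that remains consists of two crude facts: geodesics separate at most exponentially, and balls grow at most exponentially. Each holds for one unit step by compactness, everywhere by homogeneity, and for many steps by iteration. Such iterations are standard in dynamics and in the study of volume growth; see \citet{kunzinger} and \citet{milnor} for related estimates. From \citet{mgfa} we retain the observation that exponential separation is harmless against a Gaussian latent factor. We pass from components to mixtures in the usual way, as in \citet{genovese}.

Second, we derive the rate from brackets of a single width, using Markov's inequality and a union bound. This argument is well known; versions appear in \citet{wong}, \citet{zhang}, and \citet{ge}. We include its few lines because they make the proof self-contained and save a factor $\sqrt{\log n}$.

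Third, we show that the same brackets work for any monotone radial noise model whose densities are defined. This contains the general theorems in the appendix of \citet{mgfa}. Only this extension uses a comparison theorem.

\section{Preliminaries}

Section~\ref{sec:homo} collects the elementary geometry that we need, and Section~\ref{sec:dist} fixes the notation for distances and brackets. See \citet{docarmo} for background.

\subsection{Riemannian homogeneous spaces}\label{sec:homo}

Throughout, $\cM$ is a connected Riemannian manifold of dimension $m\ge1$ on which the isometries act transitively. We write $d_g$ for its distance and $\cB(y,t)$ for the closed ball with center $y$ and radius $t$. Such a manifold is complete. Hence closed balls are compact, geodesics exist for all time, and any two points are joined by a minimizing geodesic. By homogeneity, an integral $\int F(d_g(x,y))\dvol(x)$ does not depend on $y$. In particular, neither does $\nu(t)=\vol(\cB(y,t))$.

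We give the tangent bundle $T\cM$ its usual (Sasaki) metric, in which a curve $w(s)\in T_{\alpha(s)}\cM$ has squared speed $\|\alpha'(s)\|^2+\|Dw/ds\|^2$. We use only two immediate properties of this metric. The projection $\pi:T\cM\to\cM$ does not increase lengths, and the differential of an isometry of $\cM$ is an isometry of $T\cM$.

\subsection{Distances and brackets}\label{sec:dist}

Unmarked integrals are over $\cM$ with respect to volume. For nonnegative integrable functions, let
\[
d_1(f_1,f_2)=\int|f_1-f_2|,\qquad d_h^2(f_1,f_2)=\int\big(\sqrt{f_1}-\sqrt{f_2}\big)^2 .
\]
Given integrable functions $0\le l\le u$, the bracket $[l,u]$ consists of all $f$ with $l\le f\le u$. Its \emph{width} is $\int(u-l)$. The bracketing number $\cN_B(\epsilon,\cF,d)$ is the least number of brackets with $d(l,u)\le\epsilon$ that cover $\cF$. Since $(\sqrt u-\sqrt l)^2\le u-l$,
\begin{equation}\label{eq:hell}
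\cN_B(\epsilon,\cF,d_h)\le\cN_B(\epsilon^2,\cF,d_1).
\end{equation}

\section{Mixtures of geodesic factor analyzers}\label{sec:model}

We recall the model of \citet{mgfa}, in notation that covers all radial noise distributions at once.

\subsection{Riemannian radial distributions}

Fix a nondecreasing function $\phi:[0,\infty)\to[0,\infty)$ and numbers $0<\beta_{\min}\le\beta_{\max}<\infty$. With $t_+=\max\{t,0\}$, define
\[
\rho_\beta(t)=e^{-\beta\phi(t_+)}\quad(t\in\RR),\qquad Z(\beta)=\int\rho_\beta\big(d_g(x,y)\big)\dvol(x)>0 .
\]
The kernel $\rho_\beta(t)$ is nonincreasing in both $t$ and $\beta$. When $Z(\beta)<\infty$, the radial distribution centered at $y$ has density $\rho_\beta(d_g(\cdot,y))/Z(\beta)$. The \emph{Riemannian Gaussian} distribution with scale $\sigma$ is the case $\phi(t)=t^2$, $\beta=1/(2\sigma^2)$. Restricting $\sigma$ to a compact subinterval of $(0,\infty)$ is the same as restricting $\beta$ to one.

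\subsection{Geodesic factor models and their mixtures}

Fix an integer $q\ge0$, a point $\alpha^*\in\cM$, and bounds $D,A\ge0$. Locations and loading matrices range over
\[
\Theta=\big\{\theta=(\alpha,V):\ \alpha\in\cB(\alpha^*,D),\ V\in(T_\alpha\cM)^q,\ \|V\|_{\rm F}\le A\big\}.
\]
For $z\in\RR^q$, put $\mu_\theta(z)=\Exp_\alpha(Vz)$, which equals $\alpha$ when $q=0$. Let $\EE_z$ denote expectation over a standard normal vector $z$. The geodesic factor model has density
\[
f(x;\theta,\beta)=\frac{\EE_z\,\rho_\beta\big(d_g(x,\mu_\theta(z))\big)}{Z(\beta)},
\]
and the MGFA class with $K$ components is
\[
\cF=\Big\{\sum_{k=1}^K\omega_kf(\cdot\,;\theta_k,\beta_k):\ \omega_k\ge0,\ \sum_{k=1}^K\omega_k=1,\ \theta_k\in\Theta,\ \beta_k\in[\beta_{\min},\beta_{\max}]\Big\}.
\]

\section{Theory}\label{sec:theory}

This section proves the entropy bound and the rate for Riemannian Gaussian noise. Appendix~\ref{app:radial} treats general $\phi$. Write
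\[
p=m(q+1),\qquad P=Km\max\{q,1\},\qquad\text{so that}\quad K(p+2)\le4P .
\]
The letters $C,C_0,C_1$ denote positive constants that depend only on $\cM$, $q$, $\alpha^*$, $D$, $A$, $\phi$, $\beta_{\min}$, and $\beta_{\max}$. In particular, they do not depend on $K$. The value of $C$ may change between occurrences.

\subsection{Model complexity}

\begin{theorem}\label{thm:entropy}
Let $\phi(t)=t^2$. There is a constant $C_0\ge3$ such that, for all $K\ge1$ and $0<\epsilon\le1$,
\begin{equation}\label{eq:entropy}
\log\cN_B(\epsilon,\cF,d_1)\le K(p+2)\log(C_0/\epsilon).
\end{equation}
Consequently, for $\epsilon\le1/C_0$ and $d\in\{d_1,d_h\}$,
\begin{equation}\label{eq:entropy2}
\log\cN_B(\epsilon,\cF,d)\le12\,Km\max\{q,1\}\log(1/\epsilon).
\end{equation}
\end{theorem}

Inequality \eqref{eq:entropy2} is the entropy theorem of \citet[Section~4]{mgfa}, with their universal constant $C_*$ equal to $12$. As in their proof, the threshold for $\epsilon$ depends on the manifold, on $q$, and on the parameter bounds.

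We use two lemmas, both proved from first principles in Appendix~\ref{app:geo}. The first divides $\Theta$ into cells on which the center $\mu_\theta(z)$ moves little. The second says that a small shift changes the mass of the kernel little.

\begin{lemma}\label{lem:cells}
For every integer $N\ge1$, the set $\Theta$ is a union of at most $CN^p$ nonempty subsets, called cells, such that any $\theta,\theta'$ in the same cell satisfy
\[
d_g\big(\mu_\theta(z),\mu_{\theta'}(z)\big)\le Ce^{C\|z\|}/N\qquad\text{for all }z\in\RR^q .
\]
\end{lemma}

\begin{lemma}\label{lem:shift}
Let $\phi(t)=t^2$. Then $Z(\beta_{\min})<\infty$, and for all $\beta\in[\beta_{\min},\beta_{\max}]$, $y\in\cM$, and $s\in\RR$,
\begin{equation}\label{eq:shift}
\Big|\int\rho_\beta\big(d_g(x,y)+s\big)\dvol(x)-Z(\beta)\Big|\le C|s|e^{C|s|}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Fix an integer $N\ge1$. We divide the parameter space, bracket one component, and then mix the brackets.

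\medskip\noindent\textbf{Step 1.}
The function $Z$ is nonincreasing on $[\beta_{\min},\beta_{\max}]$, and it is continuous there by dominated convergence. We can therefore split this interval into at most $N$ intervals $[b,b']$ with
\begin{equation}\label{eq:drop}
Z(b)-Z(b')\le Z(\beta_{\min})/N .
\end{equation}
Split $\Theta$ into the cells of Lemma~\ref{lem:cells}. Every center $\mu_\theta(z)$ lies in $\cB(\alpha^*,D+A\|z\|)$. Hence, for each $z$, two centers from the same cell are at distance at most
\[
r(z)=\min\big\{Ce^{C\|z\|}/N,\ 2D+2A\|z\|\big\}.
\]
With the constant of \eqref{eq:shift}, set $\eta=\EE_z[Cr(z)e^{Cr(z)}]$. Bound the factor $r(z)$ by the first entry of the minimum, and the $r(z)$ in the exponent by the second. This gives
\begin{equation}\label{eq:eta}
\eta\le\frac CN\,\EE_z\,e^{C\|z\|}\le\frac CN .
\end{equation}

\medskip\noindent\textbf{Step 2.}
Choose one point $\theta_0$ in each cell. For each cell and each interval $[b,b']$, define
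\[
l(x)=\frac{\EE_z\,\rho_{b'}\big(d_g(x,\mu_{\theta_0}(z))+r(z)\big)}{Z(b)},\qquad
u(x)=\frac{\EE_z\,\rho_{b}\big(d_g(x,\mu_{\theta_0}(z))-r(z)\big)}{Z(b')}.
\]
By the triangle inequality and monotonicity, $l\le f(\cdot\,;\theta,\beta)\le u$ for all $\theta$ in the cell and all $\beta\in[b,b']$. Tonelli's theorem and \eqref{eq:shift} give
\[
\int l\ge\frac{Z(b')-\eta}{Z(b)},\qquad\int u\le\frac{Z(b)+\eta}{Z(b')}.
\]
Both denominators are at least $Z(\beta_{\max})>0$. By \eqref{eq:drop} and \eqref{eq:eta}, both fractions are thus within $C/N$ of $1$. So at most $CN^{p+1}$ brackets cover all component densities, and each has $\int(u-l)\le C/N$ and $\int u\le C$.

\medskip\noindent\textbf{Step 3.}
Let $f=\sum_k\omega_kf_k\in\cF$. Take a bracket $[l_k,u_k]$ from Step 2 that contains $f_k$, and put $j_k=\lfloor KN\omega_k\rfloor$. Then
\[
\sum_{k=1}^K\frac{j_k}{KN}\,l_k\ \le\ f\ \le\ \sum_{k=1}^K\frac{j_k+1}{KN}\,u_k ,
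\]
and the width of this bracket is at most
\[
\max_k\int(u_k-l_k)+\frac1N\max_k\int u_k\le\frac{C_1}N .
\]
The $j_k$ are nonnegative integers with sum at most $KN$, so they can be chosen in at most $\binom{KN+K}{K}\le(e(N+1))^K\le(6N)^K$ ways. Hence at most $(CN^{p+2})^K$ brackets of width at most $C_1/N$ cover $\cF$. Taking $N=\lceil C_1/\epsilon\rceil$ proves \eqref{eq:entropy}.

If $\epsilon\le1/C_0$, then $\log(C_0/\epsilon)\le\log(C_0/\epsilon^2)\le3\log(1/\epsilon)$. Together with \eqref{eq:hell} and $K(p+2)\le4P$, this gives \eqref{eq:entropy2}.
\end{proof}

\subsection{Convergence rate}

Let $x_1,\ldots,x_n$ be independent samples from $f^*\in\cF$. Let $\hat f$ be an MLE over $\cF$, or more generally any member of $\cF$ with $\prod_i\hat f(x_i)\ge\prod_if^*(x_i)$.

\begin{theorem}\label{thm:rate}
Let $\phi(t)=t^2$. For every $n\ge1$ and $\tau>0$, with probability at least $1-e^{-\tau}$,
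\begin{equation}\label{eq:rate}
d_h^2(\hat f,f^*)\le\frac2n\Big\{K(p+2)\log(C_0n^2)+1+\tau\Big\}.
\end{equation}
In particular, for $n\ge C_0$,
\begin{itemize}
\item[(i)] $d_h(\hat f,f^*)\le6\,(Km\max\{q,1\}/n)^{1/2}\log n$ with probability at least $1-e^{-P\log^2n}$;
\item[(ii)] $d_h(\hat f,f^*)\le6\,(Km\max\{q,1\}/n)^{1/2}\sqrt{\log n}$ with probability at least $1-n^{-P}$.
\end{itemize}
\end{theorem}

Since $P\ge1$, part (i) gives the rate theorem of \citet[Section~4]{mgfa}, with their two universal constants equal to $6$ and $1$.

\begin{proof}
Let $\delta^2$ be the right side of \eqref{eq:rate}. By Theorem~\ref{thm:entropy}, at most $(C_0n^2)^{K(p+2)}$ brackets of width at most $n^{-2}$ cover $\cF$. Call such a bracket $[l,u]$ \emph{far} if it contains some $f\in\cF$ with $d_h^2(f,f^*)>\delta^2$. In that case, $\sqrt u\le\sqrt f+\sqrt{u-l}$ and the Cauchy--Schwarz inequality give
\[
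\int\sqrt{uf^*}\le\int\sqrt{ff^*}+\Big(\int(u-l)\Big)^{1/2}\le1-\frac{\delta^2}2+\frac1n .
\]
Markov's inequality, applied to $\prod_i\sqrt{u(x_i)/f^*(x_i)}$, then yields
\[
\PP\Big\{\prod_iu(x_i)\ge\prod_if^*(x_i)\Big\}\le\Big(\int\sqrt{uf^*}\Big)^n\le e^{1-n\delta^2/2}.
\]
If \eqref{eq:rate} fails, then a bracket containing $\hat f$ is far, and the event above occurs for that bracket. By a union bound, this has probability at most $(C_0n^2)^{K(p+2)}e^{1-n\delta^2/2}=e^{-\tau}$.

For $n\ge C_0\ge3$, we have $K(p+2)\log(C_0n^2)+1\le13P\log n$. The choices $\tau=P\log^2n$ and $\tau=P\log n$ both give $\delta^2\le28\tau/n$, which proves (i) and (ii).
\end{proof}

\section{Discussion}

The entropy of MGFA is governed by the number of parameters, and the geometry affects our bound only through the constant $C_0$ inside the logarithm. This is why crude exponential estimates suffice. We close with two questions that the argument leaves open.
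\begin{itemize}
\item \textbf{Growing dimension:} We obtain $C_0$ from compactness and do not evaluate it. To let $m$ or $q$ grow with $n$, one would need to track $C_0$ along a given family of spaces. The number of components may already grow with $n$, since $C_0$ does not depend on $K$.
\item \textbf{The remaining logarithm:} A union bound at a single width costs a factor $\sqrt{\log n}$. Local entropy bounds, such as those of \citet{gassiat} for Euclidean location mixtures, might remove it.
\end{itemize}

\appendix
\renewcommand{\thesection}{S.\arabic{section}}

\bigskip
\noindent\textbf{\LARGE Appendix}

\section{Geometric lemmas}\label{app:geo}

This section proves the two lemmas of Section~\ref{sec:theory}, which completes the Gaussian case.

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
The pairs $(\alpha,V)$ with $V\in(T_\alpha\cM)^q$ form a smooth manifold of dimension $p$, and $\Theta$ is a compact subset of it. So finitely many closed coordinate cubes, each identified with $[0,1]^p$, cover $\Theta$. The map $(\theta,\xi)\mapsto V\xi\in T\cM$, where $\xi\in\RR^q$, is smooth. Hence some $R<\infty$ bounds both $\|V\xi\|$ and the norm of the derivative of this map in $\theta$, for all $\theta$ in these cubes and all $\|\xi\|\le1$.

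Let $\Phi:T\cM\to T\cM$ be the time-one geodesic flow, so that $\Phi(\gamma'(0))=\gamma'(1)$ for every geodesic $\gamma$. This map is smooth, preserves the lengths of vectors, and commutes with the differentials of isometries. The operator norm $\|d\Phi_w\|$ is therefore continuous in $w$ and invariant under isometries. An isometry moves any $w$ into $T_{\alpha^*}\cM$, where the closed ball of radius $R$ is compact. Thus there is a finite $\Lambda\ge1$ with
\[
\|d\Phi_w\|\le\Lambda\qquad\text{for all }w\in T\cM\text{ with }\|w\|\le R .
\]

Given $z$, let $k=\lfloor\|z\|\rfloor+1$ and $\xi=z/k$. Then $\|\xi\|\le1$ and $\mu_\theta(z)=\pi(\Phi^k(V\xi))$. By the chain rule, $\theta\mapsto\mu_\theta(z)$ is $R\Lambda^k$-Lipschitz on each cube. Divide each cube into $N^p$ subcubes of diameter $\sqrt p/N$, and take their nonempty intersections with $\Theta$ as the cells. Within a cell, $\mu_\theta(z)$ moves by at most $\sqrt p\,R\Lambda^{\|z\|+1}/N$.
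\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
By compactness and homogeneity, there is an integer $J$ such that every ball of radius $2$ is covered by $J$ unit balls. If some unit balls cover $\cB(y,k)$, then the concentric balls of radius $2$ cover $\cB(y,k+1)$. By induction, $J^{k-1}$ unit balls cover $\cB(y,k)$, so $\nu(k)\le J^{k-1}\nu(1)$ for all integers $k\ge1$. With $a=1+\log J$, we obtain
\begin{equation}\label{eq:growth}
\int e^{-ad_g(x,y)}\dvol(x)\le\sum_{k\ge1}e^{-a(k-1)}\nu(k)\le2\nu(1).
\end{equation}

The kernel $\rho_\beta(t)=e^{-\beta t_+^2}$ is continuously differentiable on $\RR$, and
\[
\rho_\beta(t)+|\rho_\beta'(t)|\le(1+2\beta_{\max}t_+)\,e^{-\beta_{\min}t_+^2}\le Ce^{-at}\qquad\text{for all }t\in\RR .
\]
By \eqref{eq:growth}, this shows that $Z(\beta)<\infty$. By the mean value theorem, it also gives
\[
|\rho_\beta(t+s)-\rho_\beta(t)|\le C|s|e^{a|s|}e^{-at}.
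\]
Put $t=d_g(x,y)$ and integrate, using \eqref{eq:growth}, to obtain \eqref{eq:shift}.
\end{proof}

\section{MGFA with Riemannian radial distributions}\label{app:radial}

This section extends both theorems to general radial noise. Section~\ref{app:statement} states the result and compares it with earlier work, and Section~\ref{app:proof} proves it.

\subsection{Theory}\label{app:statement}

If $\cM$ is compact and $\phi$ is given only up to the diameter of $\cM$, we extend $\phi$ by its last value. This does not change the model.

\begin{theorem}\label{thm:radial}
Theorems~\ref{thm:entropy} and~\ref{thm:rate} hold for every nondecreasing $\phi:[0,\infty)\to[0,\infty)$ with $Z(\beta_{\min})<\infty$.
\end{theorem}

The hypothesis $Z(\beta_{\min})<\infty$ says only that the densities in $\cF$ are defined. Theorem~\ref{thm:radial} therefore contains the general entropy and rate theorems of \citet[Appendix~S.4]{mgfa}. Those theorems also assume that $\rho_\beta$ is uniformly Lipschitz and, on noncompact spaces, impose two integrability conditions and a tail condition. Two examples illustrate the scope.
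\begin{itemize}
\item \textbf{Compact spaces.} Every nondecreasing $\phi$ is allowed. This includes the von Mises--Fisher choice $\phi(t)=1-\cos t$ on the unit sphere, as well as discontinuous choices.
\item \textbf{Laplace noise on hyperbolic space.} Let $\phi(t)=t$ on $\mathbb H^m$, $m\ge2$. Then $Z(\beta)$ is a multiple of $\int_0^\infty e^{-\beta t}\sinh^{m-1}(t)\,dt$, so Theorem~\ref{thm:radial} applies in the full range $\beta_{\min}>m-1$. With curvature bound $-1$, the tail condition of \citet{mgfa} reads
\[
e^{8(m-1)B}\int_B^\infty e^{-\beta_{\min}t/4}\sinh^{m-1}(t)\,dt\to0\qquad\text{as }B\to\infty,
\]
which requires $\beta_{\min}>36(m-1)$.
\end{itemize}

\subsection{Proof}\label{app:proof}

By homogeneity, the sectional curvatures of $\cM$ are bounded below by some $\kappa<0$. Let
\[
\sn_\kappa(t)=\frac{\sinh(\sqrt{-\kappa}\,t)}{\sqrt{-\kappa}},\qquad
\nu_\kappa(t)=\vol(\mathbb S^{m-1})\int_0^{t_+}\sn_\kappa^{m-1}(r)\,dr .
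\]
Both $\nu$ and $\nu_\kappa$ vanish on $(-\infty,0]$. We use the Bishop--Gromov inequality \citep[Chapter~9]{petersen}: \emph{on a complete $m$-dimensional manifold with sectional curvatures at least $\kappa$, the ratio $\vol(\cB(y,t))/\nu_\kappa(t)$ is nonincreasing in $t>0$ and is at most $1$.} (For $m=1$ this is immediate.) Using it to bound the volume of a shell is standard; compare \citet[Proposition~4]{grimaldi}.

\begin{proof}[Proof of Theorem~\ref{thm:radial}]
Section~\ref{sec:theory} used the form $\phi(t)=t^2$ only through Lemma~\ref{lem:shift}, so it suffices to prove \eqref{eq:shift}.

\medskip\noindent\textbf{Step 1.}
We first treat balls. The ratio $\nu_\kappa'(t)/(1+\nu_\kappa(t))$ is continuous on $(0,\infty)$ and has finite limits at both ends, so it is bounded by some $a>0$. Given real numbers $t<t'$, put $\lambda=\nu(t)/\nu_\kappa(t)$ if $t>0$, and $\lambda=1$ otherwise. Then $\nu(t)=\lambda\nu_\kappa(t)$, and the Bishop--Gromov inequality gives $\lambda\le1$ and $\nu(t')\le\lambda\nu_\kappa(t')$. Since $\lambda\nu_\kappa'\le a(1+\lambda\nu_\kappa)$ away from $0$,
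\[
1\le\frac{1+\nu(t')}{1+\nu(t)}\le\frac{1+\lambda\nu_\kappa(t')}{1+\lambda\nu_\kappa(t)}\le e^{a(t'-t)}.
\]
It follows that
\begin{equation}\label{eq:shell}
|\nu(t-s)-\nu(t)|\le\big(e^{a|s|}-1\big)\big(1+\nu(t)\big)\qquad\text{for all }s,t\in\RR .
\end{equation}
In particular $\nu$ is continuous, so open and closed balls of equal radius have equal volume.

\medskip\noindent\textbf{Step 2.}
We now integrate over the level sets of the kernel. For $0<h<1$, let $t_h=\sup\{t:\rho_\beta(t)>h\}\in[-\infty,\infty]$, and set $\nu(-\infty)=0$ and $\nu(\infty)=\vol(\cM)$. By monotonicity, $\{x:\rho_\beta(d_g(x,y)+s)>h\}$ is an open or closed ball of radius $t_h-s$. As $0\le\rho_\beta\le1$,
\[
\int\rho_\beta\big(d_g(x,y)+s\big)\dvol(x)=\int_0^1\nu(t_h-s)\,dh .
\]
For $s=0$ this equals $Z(\beta)\le Z(\beta_{\min})<\infty$. Levels with $t_h=\pm\infty$ are unaffected by $s$, and \eqref{eq:shell} applies to the others. The left side of \eqref{eq:shift} is therefore at most
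\[
\big(e^{a|s|}-1\big)\big(1+Z(\beta)\big)\le a\big(1+Z(\beta_{\min})\big)\,|s|e^{a|s|}.\qedhere
\]
\end{proof}

\end{document}
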